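\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bzero}{\mathbf{0}}
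\newcommand{\bPi}{\mathbf{\Pi}}\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bDelta}{\mathbf{\Delta}}\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\Jc}{\mathcal{J}}\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\sloppy
\title{Greedy Vector Compression in Colored Noise:
NP-Hardness and a Tight Performance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For scalar measurements in white noise, Liu, Chong, and Scharf showed that
greedy compression of a Gaussian signal reduces to selecting eigenvectors.
This article establishes two limits on extending their theory to
$L$-dimensional measurements under a norm constraint. First, if $L$ is part
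of the input and the channel noise is colored, the information gain of a
single greedy step is NP-hard to approximate within some constant factor.
This holds with white measurement noise, at every fixed signal-to-noise
ratio, and in any fixed neighborhood of a white signal and white channel
noise; the constant depends on these parameters. The additive gap has order
$L$, and an eigenvector rule matches this order. Second, if both noises may
be colored, the worst-case ratio of greedy to optimal information gain in
$m$ stages, over all dimensions, is exactly $1-(1-1/m)^m$, even for diagonal
covariances.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\bx\in\real^N$ be a Gaussian signal with covariance
$\bP_0$. In the model of Liu, Chong, and Scharf \cite{LCS}, a sensor
receives $m$ noisy copies of $\bH\bx\in\real^K$ and reduces each one to
$L\le K$ numbers:
\begin{equation}\label{model}
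\by_k=\bA_k(\bH\bx+\bn_k)+\bw_k,\qquad k=1,\ldots,m.
\end{equation}
The channel noises $\bn_k$ and measurement noises $\bw_k$ are zero-mean
Gaussian with covariances $\bR_{nn}$ and $\bR_{ww}$. The signal and all the
noise vectors are independent, and the three covariances are positive
definite. The designer chooses the $L\times K$ compression matrices subject
to
\begin{equation}\label{con}
\tr\bA_k\bA_k^T\le L .
\end{equation}
For $L=1$ this is the norm constraint of \cite{LCS}.

After $k$ measurements, the posterior covariance $\bP_k$ satisfies
\begin{equation}\label{rec}
\bP_k^{-1}=\bP_{k-1}^{-1}
+\bH^T\bA_k^T(\bA_k\bR_{nn}\bA_k^T+\bR_{ww})^{-1}\bA_k\bH .
\end{equation}
The \emph{information gain} of stage $k$ is
$\frac12\log(\det\bP_{k-1}/\det\bP_k)$, in nats, and the \emph{net gain} is
the sum over all stages. A \emph{greedy policy} maximizes the gain of each
stage in turn, while an \emph{optimal policy} maximizes the net gain. We
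write $H_G$ and $H_O$ for their net gains.

When $L=1$ and $\bR_{nn}$ is white, that is, a multiple of the identity, the
greedy compressor is a leading eigenvector of $\bH\bP_{k-1}\bH^T$. Moreover,
water-filling bounds $H_O$ and yields conditions under which $H_G=H_O$
\cite{LCS}. How much of this survives in the full model (\ref{model})? Can
a greedy step still be computed efficiently, at least when the noise is
nearly white? If the steps are computed exactly, how much of $H_O$ do they
secure?

Section~\ref{gp} describes the greedy step for white measurement noise and
gives an eigenvector rule that loses at most $L/(2e)$ nats.
Section~\ref{near} analyzes models that are nearly white. In
Section~\ref{hard} we prove our main result: for growing $L$ and slightly
colored channel noise, a loss of order $L$ in a single step cannot be
avoided in polynomial time unless $\mathrm{P}=\mathrm{NP}$. In
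Section~\ref{far} we let both noises be colored and show that the general
submodular bound on $H_G/H_O$ is then the best possible.

\section{Greedy Policy}\label{gp}

\subsection{Preliminaries}

We use $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A
\emph{projector} is always an orthogonal projector.

Until Section~\ref{far} the measurement noise is white, and we scale the
model so that $\bR_{ww}=\bI$. Fix a stage, and put
$\bD:=\bH\bP_{k-1}\bH^T$ and $\bR:=\bR_{nn}$. The gain of a compressor $\bA$
is
\begin{equation}\label{gain}
g(\bA)=\frac12\log\frac{\det(\bI+\bA(\bR+\bD)\bA^T)}{\det(\bI+\bA\bR\bA^T)} .
\end{equation}
Let $g^*$ be its maximum under (\ref{con}). Three elementary facts will be
useful.
\begin{itemize}
\item The gain is unchanged if $\bA$ is multiplied on the left by an
orthogonal matrix, and such a multiplication can equalize the row norms.
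So $g^*$ is also the maximum when every row must have norm at most one.
\item The volume of the posterior error ellipsoid is proportional to
$e^{-g(\bA)}$. Additive errors in the gain are multiplicative errors in this
volume.
\item Since $\log(1+x)\le x$, we have $g^*\le L\|\bD\|/2$.
\end{itemize}

\subsection{Vector Measurements}

Write $\bA=\bS\bU^T$, where $\bU$ is $K\times L$ with orthonormal columns,
and set $\bM:=\bS^T\bS$. For a $K\times K$ matrix $\bX$, let
$\bX_U:=\bU^T\bX\bU$. Then $2g(\bA)$ equals
\begin{equation}\label{F}
F_U(\bM):=\log\det(\bI+(\bR_U+\bD_U)\bM)-\log\det(\bI+\bR_U\bM).
\end{equation}
A greedy step thus chooses a subspace, through $\bU$, and a power allocation
$\bM\succeq\bzero$ with $\tr\bM\le L$. The second choice is a concave
problem. This is familiar from the degraded Gaussian wiretap channel
\cite{OH}, and we include the proof for the formulas it provides.

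\begin{lem}\label{concave}
The function $F_U$ is concave on $\bM\succeq\bzero$, and
\begin{equation}\label{grad}
\nabla F_U(\bM)=(\bI+\bR_U\bM)^{-1}\bD_U(\bI+\bM(\bR_U+\bD_U))^{-1}
\succeq\bzero .
\end{equation}
If $\bM\succ\bzero$, then $\nabla F_U(\bM)\preceq\bM^{-1}$.
\end{lem}
\begin{IEEEproof}
The gradient is $\bT_1-\bT_2$, where
\begin{equation}\label{T}
\bT_1:=((\bR_U+\bD_U)^{-1}+\bM)^{-1}\succeq
\bT_2:=(\bR_U^{-1}+\bM)^{-1}\succ\bzero .
\end{equation}
This gives both matrix inequalities. Formula (\ref{grad}) follows from
$\bT_1=(\bR_U+\bD_U)(\bI+\bM(\bR_U+\bD_U))^{-1}$ and
$\bT_2=(\bI+\bR_U\bM)^{-1}\bR_U$. The second derivative in a symmetric
direction $\bX$ is $\tr(\bT_2\bX\bT_2\bX)-\tr(\bT_1\bX\bT_1\bX)\le0$.
\end{IEEEproof}

The subspace is easy to choose in three cases. If $L=K$, there is only one.
If $L=1$, it is spanned by a leading generalized eigenvector of the pair
$(\bD,\bI+\bR)$. If $\bR$ is white, it is spanned by $L$ leading
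eigenvectors of $\bD$, by eigenvalue interlacing and the monotonicity of
(\ref{F}) in $\bD_U$.

Several neighboring problems also have spectral solutions. Carson
\emph{et al.} \cite{Car} solve the single-stage problem under (\ref{con})
for arbitrary $\bR_{ww}$ when there is no channel noise. Wang \cite{Wang}
relates the compression of a noisy measurement to canonical coordinates. In
relay design \cite{TH} one constrains the output power
$\tr\bA(\bR+\bD)\bA^T$, so only two quadratic forms appear, and they can be
diagonalized together. Constraint (\ref{con}) brings in a third form, the
identity.

The earlier hardness results that we know of rely on features absent from
(\ref{gain}). These are several separate sensors \cite{LGZ}, a
minimum-distance criterion for a discrete constellation \cite{PP}, or
arbitrary distributions on finite alphabets \cite{BV}. Quadratic
optimization is NP-hard over projectors \cite{LLY}, and hard to approximate
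over orthogonal matrices \cite{BRS}. In those problems the reduction is free
to design a quadratic form on the space of matrices. Here it has only two
covariance matrices at its disposal.

\subsection{An Eigenvector Rule}

The direct extension of the scalar solution has the following guarantee.

\begin{thm}\label{eig}
Let $\bR_{ww}=\bI$. Let the rows of $\bA$ be an orthonormal basis for the
span of $L$ leading generalized eigenvectors of $(\bD,\bI+\bR)$. Then
$g(\bA)\ge g^*-L/(2e)$.
\end{thm}
\begin{IEEEproof}
We have $F_U(\bI)=\log\det(\bI+(\bI+\bR_U)^{-1}\bD_U)$. By interlacing of
generalized eigenvalues, $2g(\bA)=\max_UF_U(\bI)$. Now take any feasible
$(\bU,\bM)$, and obtain $\bM'$ from $\bM$ by replacing each eigenvalue $s$
with $\max(1,s)$. Integrating the gradient bounds of Lemma~\ref{concave}
from $\bM$ to $\bM'$ and from $\bI$ to $\bM'$ gives
\[
F_U(\bM)\le F_U(\bM')\le F_U(\bI)+\log\det\bM'.
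\]
Finally, $\log\max(1,s)\le s/e$, so $\log\det\bM'\le L/e$.
\end{IEEEproof}

\section{Nearly White Models}\label{near}

In this section we show that choosing a subspace in a nearly white model
amounts to a matrix version of the maximum cut problem. When $O(\cdot)$
stands for a matrix, it bounds the operator norm. No implied constant
depends on the dimensions.

\subsection{From Compressors to Projectors}

Fix a channel noise level $\rho>0$ and a number $\bar\theta>0$. For
$0<\theta\le\bar\theta$, define
\begin{equation}\label{consts}
\alpha:=\frac{\theta}{(1+\theta)(1+\rho)},\quad
a:=\alpha\Big(\alpha+\frac{2\rho}{1+\rho}\Big),\quad
b:=\frac{\alpha}{1+\rho},\quad \kappa:=\frac{b^2}{2a}.
\end{equation}
Each of these lies between two positive multiples of $\theta$, with factors
depending only on $\rho$ and $\bar\theta$. Given symmetric matrices $\bG$
and $\bC$, consider the model
\begin{equation}\label{inst}
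\bR=\rho\bI+\eps\bG,\qquad
\bD=\theta(\bI+\bR)+\eps^2\kappa(1+\theta)(1+\rho)\,\bC .
\end{equation}
Without the last term, every unit-norm compression vector would have
signal-to-noise ratio $\theta$. The next lemma shows that the tie is broken,
at order $\eps^2$, by the function
\begin{equation}\label{Psi}
\Psi(\bPi):=\tr(\bPi\bG\bPi\bG)+\tr(\bPi\bC)
\end{equation}
of the projector $\bPi=\bU\bU^T$.

\begin{lem}\label{expand}
Suppose that $\|\bG\|,\|\bC\|\le c_0$. Let $F_U^*$ be the maximum of
$F_U(\bM)$ over $\bM\succeq\bzero$ with $\tr\bM\le L$. For all sufficiently
small $\eps>0$ and all $\bU$,
\begin{align}
F_U^*&\le L\log(1+\theta)+\kappa\eps^2\big[\Psi(\bPi)+O(\eps L)\big],
\label{up}\\
F_U^*&\ge L\log(1+\theta)+\kappa\eps^2
\big[\Psi(\bPi)-(\tr\bG\bPi)^2/L-O(\eps L)\big].\label{low}
\end{align}
The range of $\eps$ and the implied constants depend only on $\rho$,
$\bar\theta$, and $c_0$.
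\end{lem}
\begin{IEEEproof}
Substituting (\ref{inst}) into (\ref{F}) and (\ref{grad}) at $\bM=\bI$, we
get
\begin{align}
F_U(\bI)&=L\log(1+\theta)+\kappa\eps^2\tr\bC_U+O(\theta\eps^3L),\label{FI}\\
\nabla F_U(\bI)&=\frac{\theta}{1+\theta}(\bI+\bR_U)^{-1}+O(\theta\eps^2)
=\alpha\bI-b\eps\bG_U+O(\theta\eps^2).\nonumber
\end{align}
Let $\bM=\bI+O(\eps)$. Then (\ref{grad}) gives
$\nabla F_U(\bM)=\alpha\bI+O(\theta\eps)$. The matrices in (\ref{T}) are
$\bT_2=\frac{\rho}{1+\rho}\bI+O(\eps)$ and
$\bT_1=(\alpha+\frac{\rho}{1+\rho})\bI+O(\eps)$. Hence the derivative of
$\nabla F_U$ at $\bM$ in a direction $\bY$ is
\begin{equation}\label{hess}
-(\bT_1-\bT_2)\bY\bT_1-\bT_2\bY(\bT_1-\bT_2)=-a\bY+O(\theta\eps\|\bY\|).
\end{equation}
Integrating twice, we find for symmetric $\bX=O(\eps)$ that
\begin{align}
\nabla F_U(\bI+\bX)&=\alpha\bI-b\eps\bG_U-a\bX+O(\theta\eps^2),\label{g1}\\
F_U(\bI+\bX)&=F_U(\bI)+\alpha\tr\bX+q(\bX)+O(\theta\eps^3L),\label{g2}
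\end{align}
where
\[
q(\bX):=-b\eps\langle\bG_U,\bX\rangle-\frac a2\|\bX\|_F^2
\le\kappa\eps^2\|\bG_U\|_F^2 .
\]
Note that $\|\bG_U\|_F^2+\tr\bC_U=\Psi(\bPi)$ and $\tr\bG_U=\tr\bG\bPi$.

For the lower bound, take
$\bX=-(b/a)\eps\big(\bG_U-(\tr\bG_U/L)\bI\big)$. It has trace zero, so
$\bI+\bX$ is feasible. Also
$q(\bX)=\kappa\eps^2(\|\bG_U\|_F^2-(\tr\bG_U)^2/L)$. Now (\ref{FI}) and
(\ref{g2}) give (\ref{low}).

The upper bound must cover allocations far from $\bI$, so we use concavity
at a nearly stationary point. Put $\bX_1:=-(b/a)\eps\bG_U$. By (\ref{g1}),
the symmetric matrix $\bXi:=\nabla F_U(\bI+\bX_1)-\alpha\bI$ is
$O(\theta\eps^2)$. Put $\bX_2:=\bX_1+\bXi/a$. Since $\bXi/a=O(\eps^2)$,
(\ref{hess}) yields
\[
\nabla F_U(\bI+\bX_2)=\alpha\bI+O(\theta\eps^3).
\]
For every feasible $\bM$, the matrix $\bM-\bI-\bX_2$ has trace norm $O(L)$.
Lemma~\ref{concave} and (\ref{g2}) therefore give
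\begin{align*}
F_U(\bM)&\le F_U(\bI+\bX_2)+\alpha\tr(\bM-\bI-\bX_2)+O(\theta\eps^3L)\\
&\le F_U(\bI)+q(\bX_2)+O(\theta\eps^3L).
\end{align*}
With (\ref{FI}) and the bound on $q$, this proves (\ref{up}).
\end{IEEEproof}

\subsection{From Projectors to Cuts}\label{cuts}

Let $K=2L$ be a multiple of six, and partition every $K\times K$ matrix into
a $6\times6$ array of equal square blocks. Take
\begin{equation}\label{G}
\bG:=\diag(\omega_1,\ldots,\omega_6)\otimes\bI_{K/6},\qquad
(\omega_1,\ldots,\omega_6):=(-3,1,2,3,-1,-2).
\end{equation}
Let $\Omega$ be the self-adjoint map that multiplies block $(i,j)$ by
$|\omega_i-\omega_j|$. For $0<\delta\le1$ and a symmetric matrix $\bE$ with
zero diagonal blocks, take
\begin{equation}\label{C}
\bC:=\delta\,\Omega(\bE)-\bG^2 .
\end{equation}
Every projector satisfies
$\|\Omega(\bPi)\|_F^2=\|\bPi\bG-\bG\bPi\|_F^2
=2\tr(\bPi\bG^2)-2\tr(\bPi\bG\bPi\bG)$. Thus (\ref{Psi}) becomes
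\begin{equation}\label{Psi2}
\Psi(\bPi)=-\tfrac12\|\Omega(\bPi)\|_F^2+\delta\langle\Omega(\bPi),\bE\rangle .
\end{equation}

Let $\Jc$ be the set of block-diagonal symmetric matrices $\bJ$ with
$\bJ^2=\bI$. For $\bJ\in\Jc$, define
\[
\bX^J:=\tfrac12(\bX-\bJ\bX\bJ).
\]
This is the part of $\bX$ that crosses between the two eigenspaces of $\bJ$.
The map $\bX\mapsto\bX^J$ is an orthogonal projection on the space of
matrices, and it commutes with $\Omega$. We may regard $\|\bE^J\|_F^2$ as
the weight of a cut.

\begin{lem}\label{round}
The following hold with implied constants that depend only on an upper bound
for $\|\bE\|$.
\begin{enumerate}
\item Every projector $\bPi$ satisfies
$\Psi(\bPi)\le\frac{\delta^2}{2}\max_{\bJ\in\Jc}\|\bE^J\|_F^2+O(\delta^3L)$.
\item If $\bJ\in\Jc$ and $\tr\bJ=\tr\bG\bJ=0$, then some projector $\bPi$ of
rank $L$ satisfies
\[
\Psi(\bPi)-(\tr\bG\bPi)^2/L\ge\tfrac{\delta^2}{2}\|\bE^J\|_F^2-O(\delta^3L).
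\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) We may assume $\Psi(\bPi)\ge0$. Then (\ref{Psi2}) gives
$\|\Omega(\bPi)\|_F\le2\delta\|\bE\|_F$. Let $\bDelta$ be the block-diagonal
part of $\bPi$, and let $t_i\in[0,1]$ be its eigenvalues. The $\omega_i$ are
distinct integers, so
\[
\sum_it_i(1-t_i)=\|\bPi\|_F^2-\|\bDelta\|_F^2=\|\bPi-\bDelta\|_F^2
\le\|\Omega(\bPi)\|_F^2=O(\delta^2L).
\]
Round each $t_i$ to the nearer of $0$ and $1$, rounding $1/2$ down. This
gives a block-diagonal projector $\bQ$ with
$\|\bDelta-\bQ\|_F^2\le\sum_it_i(1-t_i)$. Hence $\bY:=\bPi-\bQ$ has
$\|\bY\|_F^2=O(\delta^2L)$.

Put $\bJ:=2\bQ-\bI\in\Jc$. From $(\bJ+2\bY)^2=\bI$ we get
$\bJ\bY+\bY\bJ=-2\bY^2$, and so
\[
\bY-\bY^J=-\bJ\bY^2 .
\]
This matrix has trace norm $\|\bY\|_F^2=O(\delta^2L)$. Since
$\Omega(\bE)=O(1)$ and $\Omega(\bPi)=\Omega(\bY)$,
\[
\langle\Omega(\bPi),\bE\rangle
=\langle\Omega(\bY^J),\bE^J\rangle+\langle\bY-\bY^J,\Omega(\bE)\rangle
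=\langle\Omega(\bY^J),\bE^J\rangle+O(\delta^2L).
\]
We also have $\|\Omega(\bPi)\|_F\ge\|\Omega(\bY^J)\|_F$. Insert both facts
in (\ref{Psi2}) and complete the square.

2) Let $\bV$ be the matrix with zero diagonal blocks and
$\Omega(\bV)=\bE^J$. It is symmetric, it is $O(1)$, and it anticommutes with
$\bJ$. Therefore $\bV\bJ$ is skew-symmetric. The projector
$\bQ:=(\bI+\bJ)/2$ has rank $L$, and $\bV\bJ\bQ-\bQ\bV\bJ=\bV$. Consequently
\[
\bPi:=e^{\delta\bV\bJ}\bQ e^{-\delta\bV\bJ}=\bQ+\delta\bV+O(\delta^2)
\]
is a projector of rank $L$ with $\Omega(\bPi)=\delta\bE^J+O(\delta^2)$. By
(\ref{Psi2}), $\Psi(\bPi)=\frac{\delta^2}{2}\|\bE^J\|_F^2+O(\delta^3L)$.
Finally, $\tr\bG=0$ gives $\tr\bG\bQ=0$, and $\tr\bG\bV=0$ as well. So
$(\tr\bG\bPi)^2/L=O(\delta^4L)$.
\end{IEEEproof}

To connect these matrix cuts to cuts of a graph, we need two known results.
The first follows from the PCP theorem \cite{ALMSS} and the reductions of
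\cite{PY}; see \cite{BK} for explicit constants. (Parallel edges can be
removed by replacing every edge with a path of length three.)

\begin{lem}\label{maxcut}
There are constants $d_0$ and $\xi>0$ for which the following is NP-hard.
Given an integer $u$ and a simple graph with $n$ vertices and degrees at
most $d_0$, distinguish $u^*\le u$ from $u^*\ge u+\xi n$. Here $u^*$ is the
least number of edges left uncut by a partition of the vertices into two
sets.
\end{lem}

The second is the expansion of $\mathrm{SL}_2(\mathbb F_p)$, a consequence
of Selberg's theorem; see \cite[Sec.~4.4]{Lub}.

\begin{lem}\label{selberg}
Let $\sigma_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and
$\sigma_2=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. There
is an absolute constant $c>0$ such that, for every prime $p$ and every real
function $f$ on $\mathrm{SL}_2(\mathbb F_p)$ with mean $\bar f$,
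\[
\sum_{r=1}^2\sum_\sigma\big(f(\sigma\sigma_r)-f(\sigma)\big)^2
\ge c\sum_\sigma\big(f(\sigma)-\bar f\big)^2 .
\]
\end{lem}

\section{When Greedy Is Hard to Compute}\label{hard}

We saw in Section~\ref{gp} that either assumption of the scalar theory,
$L=1$ or white channel noise, suffices by itself for a spectral choice of
subspace. We now show what happens when both are dropped. In this section
$g^*$ refers to the first stage.

\begin{thm}\label{main}
Fix positive rationals $\rho$, $\eta$, and $\bar\theta$. There is a
$\gamma>0$ such that, for each fixed rational $\theta\in(0,\bar\theta]$, the
following problem is NP-hard. The input is a rational number $t$ and a
rational instance of (\ref{model}) in which
\begin{itemize}
\item $K=N=2L$, $\bH=\bI$, and $\bR_{ww}=\bI$;
\item $\bR_{nn}$ is diagonal, has six distinct eigenvalues, and satisfies
$\|\bR_{nn}-\rho\bI\|\le\eta$;
\item $\|\bP_0-\theta(1+\rho)\bI\|\le\theta\eta$.
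\end{itemize}
The task is to distinguish $g^*\ge t$ from $g^*\le t-\gamma\theta L$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

On these instances $g^*\le\theta(1+\rho+\eta)L/2$, so the gap is a constant
fraction of the gain. Thus, unless $\mathrm{P}=\mathrm{NP}$, the greedy step
has no polynomial-time approximation scheme. Under the same assumption,
Theorems~\ref{eig} and~\ref{main} show that the best additive error that can
be guaranteed in polynomial time, for white measurement noise, has order
exactly $L$. Equivalently, the best approximation factor for the volume of
the error ellipsoid is $e^{\Theta(L)}$.

For $m=1$ the theorem already covers the optimal policy. At low
signal-to-noise ratio it extends to every horizon.

\begin{cor}\label{multi}
There is an absolute constant $\gamma_0>0$ such that, for every fixed
$m\ge1$, approximating either $H_G$ or $H_O$ within a factor $1-\gamma_0$ is
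NP-hard. This holds with $\bH=\bI$ and $\bR_{ww}=\bI$, and with $L$,
$\bP_0$, and $\bR_{nn}$ as the input.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{main} with $\rho=\bar\theta=1$ and $\eta=1/2$. We may
take $\gamma$ rational and at most one. Here
$\bR^{-1}\preceq2\bI\preceq5\theta\bP_0^{-1}$. Each increment in (\ref{rec})
is at most $\bR^{-1}$, so under every policy
\[
\bP_0/(1+5m\theta)\preceq\bP_k\preceq\bP_0 .
\]
The gain (\ref{gain}) is increasing and concave in $\bD$, and it vanishes at
$\bD=\bzero$. Hence
\[
\frac{mg^*}{1+5m\theta}\le H_G\le H_O\le mg^* .
\]
Take $\theta=\gamma/(50m)$. Since $0<g^*\le5\theta L/4$, we may assume
$0<t\le5\theta L/4$. In the first case of Theorem~\ref{main}, both net gains
are at least $(1-\gamma/10)mt$. In the second, both are at most
$(1-4\gamma/5)mt$. So $\gamma_0=\gamma/2$ suffices.
\end{IEEEproof}

\begin{rem}
The constant $\gamma$ produced by the proof is very small, and we have not
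tried to optimize it or the number of noise levels. The reduction needs $L$
to grow with $K$. It says nothing about the complexity for fixed $L$.
\end{rem}

\section{When Greedy Is Far From Optimal}\label{far}

We now suppose that every greedy step is computed exactly, and we allow
$\bR_{ww}$ to be colored too. The vector example in \cite[Sec.~V-A]{LCS}
makes greedy suboptimal by offering it just three compression matrices. The
authors observe there that submodularity should bound the loss, as it does
in sensor selection \cite{SBV}. The standard bound \cite{NWF} is
\[
c_m:=1-(1-1/m)^m .
\]
Curvature gives better bounds for particular finite sets of compressors
\cite{LCP}. One might expect an improvement also when all matrices
satisfying (\ref{con}) are available. We show that there is none in general.

\subsection{An Example with Two Rows}

We first describe the smallest case informally. Take $m=L=2$, $K=N=4$, and
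independent signal coordinates that all stand far above their channel noise.
Coordinates 1 and 2 are large, and either row of the compressor can read
them. Coordinates 3 and 4 are so small that the measurement noise of row 1
hides them, and only the quieter row 2 can read them.

Give coordinates 1 and 2 the higher signal-to-noise ratios. Greedy then
measures both in the first stage. In the second stage row 1 has nothing new
to read, so only three coordinates are ever measured. The policy that
measures $\{1,3\}$ and then $\{2,4\}$ reaches all four. The ratio of the
gains tends to $3/4=c_2$ as the signal-to-noise ratios grow.

\subsection{The General Bound}

\begin{thm}\label{ratio}
Let $m,L\ge1$. Impose either (\ref{con}) or the constraint that every row of
$\bA_k$ has norm at most one.
\begin{enumerate}
\item Every instance satisfies $H_G\ge c_mH_O$.
\item Define $\ell_0:=0$ and $\ell_{k+1}:=\ell_k+L-\lfloor\ell_k/m\rfloor$.
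For every $\eta>0$ there is an instance with $K=N=mL$, $\bH=\bI$, and
diagonal $\bP_0$, $\bR_{nn}$, $\bR_{ww}$, in which every greedy policy has
\[
\frac{H_G}{H_O}\le\frac{\ell_m}{mL}+\eta .
\]
\item We have $\ell_m/(mL)\le c_m(1+1/L)$. If $m^{m-1}$ divides $L$, then
$\ell_m/(mL)=c_m$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

The infimum of $H_G/H_O$ is therefore $c_m$ for each horizon $m$, and
$1-1/e$ over all horizons. Unlike the instances in Section~\ref{hard}, these
examples need both noises to be strongly colored. They do not determine the
worst-case ratio for white measurement noise.

\appendices
\section{Proof of Theorem~\ref{main}}\label{appA}

Take an instance of the problem in Lemma~\ref{maxcut}. We may assume that
$n$ exceeds any given constant. We will build a matrix $\bE$ whose best
matrix cut reveals $u^*$.

The difficulty is that the blocks of $\bJ\in\Jc$ need not be diagonal, so
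they need not describe a partition of the vertices. A separate noise level
for each vertex would force them to be diagonal, but the spacing of the
levels would shrink with $n$. Instead we use three matrices that enforce
this structure with a constant gap. Enforcing consistency with expanders
goes back to \cite{PY}. Letting an expanding group act on matrices by
conjugation is the idea behind the quantum expanders of \cite{Har}.

Let $n_0$ be the power of two with $n\le n_0<2n$. Choose a prime $p$ with
$n_0<p<2n_0$, and set $d:=p+1$. Thus $n<d\le2n_0$. The group
$\mathrm{SL}_2(\mathbb F_p)$ acts doubly transitively on the $d$ points of
the projective line. Write $\bS_\sigma$ for the permutation matrix of
$\sigma$.

Take $n$ rows of the Sylvester--Hadamard matrix of order $n_0$, and pad them
with ones to obtain $\bz_1,\ldots,\bz_n\in\{\pm1\}^d$. For $v\ne w$ we have
$\|\bz_v-\bz_w\|^2=2n_0\ge d$. Define three orthogonal matrices of order
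$nd$:
\[
\bGamma_1:=\bI_n\otimes\bS_{\sigma_1},\qquad
\bGamma_2:=\bI_n\otimes\bS_{\sigma_2},\qquad
\bGamma_3:=\diag(\bz_1^T,\ldots,\bz_n^T).
\]
All three commute with $\diag(\bs)\otimes\bI_d$ for every $\bs\in\real^n$.
We need an approximate converse.

\begin{lem}\label{local}
Let $\bX$ be symmetric of order $nd$, with $\|\bX\|\le1$ and
$\|\bX\bGamma_r-\bGamma_r\bX\|_F\le h$ for $r=1,2,3$. Then some
$\bs\in[-1,1]^n$ satisfies
\[
\|\bX-\diag(\bs)\otimes\bI_d\|_F=O(h+\sqrt n),
\]
with an absolute implied constant.
\end{lem}
\begin{IEEEproof}
Let $f(\sigma):=(\bI_n\otimes\bS_\sigma)\bX(\bI_n\otimes\bS_\sigma)^T$, and
let $\bar\bX$ be its mean. For every $\sigma$ we have
$\|f(\sigma\sigma_r)-f(\sigma)\|_F\le h$ and
$\|f(\sigma)-\bar\bX\|_F=\|\bX-\bar\bX\|_F$. Applying Lemma~\ref{selberg} to
each entry of $f$ gives $\|\bX-\bar\bX\|_F=O(h)$.

By double transitivity, each $d\times d$ block of $\bar\bX$ is constant on
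its diagonal and constant off its diagonal. So, with $\bO$ the projector
onto the all-ones vector of $\real^d$,
\[
\bar\bX=\bX_1\otimes(\bI_d-\bO)+\bX_2\otimes\bO
\]
for some $n\times n$ matrices $\bX_1,\bX_2$. These have norm at most one
because $\bar\bX$ does. Since $\bO$ has rank one,
$\|\bar\bX-\bX_1\otimes\bI_d\|_F=\|\bX_2-\bX_1\|_F\le2\sqrt n$. Therefore
\begin{equation}\label{X1}
\|\bX-\bX_1\otimes\bI_d\|_F=O(h+\sqrt n).
\end{equation}
It follows that the commutator of $\bX_1\otimes\bI_d$ with $\bGamma_3$ has
Frobenius norm $O(h+\sqrt n)$. Let $\bs$ be the diagonal of $\bX_1$. The
squared norm of this commutator is
\[
\sum_{v\ne w}(\bX_1)_{vw}^2\|\bz_v-\bz_w\|^2
\ge d\sum_{v\ne w}(\bX_1)_{vw}^2
=\|(\bX_1-\diag(\bs))\otimes\bI_d\|_F^2 .
\]
Combining this with (\ref{X1}) proves the lemma.
\end{IEEEproof}

Set $K:=6nd$ and $L:=3nd$. Let $\bB$ be the Kronecker product of the
adjacency matrix of the graph with $\bI_d$, so that $\|\bB\|\le d_0$. For a
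constant $\beta\in(0,1]$, define the blocks of $\bE$ above the diagonal by
\begin{gather*}
\bE_{14}=\bE_{15}=\bE_{16}=\bE_{24}=\bE_{34}=\bI,\\
\bE_{25}=\bGamma_1,\qquad\bE_{26}=\bGamma_2,\qquad\bE_{35}=\bGamma_3,\qquad
\bE_{12}=\beta\bB .
\end{gather*}
Let $\bE_{ji}=\bE_{ij}^T$, and let all other blocks be zero. Then $\|\bE\|$
is bounded by an absolute constant. Put $W:=\|\bE\|_F^2-4\beta^2du$.

\begin{lem}\label{gadget}
For a sufficiently small absolute constant $\beta$ and all sufficiently
large $n$, the following hold.
\begin{enumerate}
\item If $u^*\le u$, some $\bJ\in\Jc$ has $\tr\bJ=\tr\bG\bJ=0$ and
$\|\bE^J\|_F^2\ge W$.
\item If $u^*\ge u+\xi n$, every $\bJ\in\Jc$ has
$\|\bE^J\|_F^2\le W-\beta^2\xi L$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $\bJ\in\Jc$ have diagonal blocks $\bJ_1,\ldots,\bJ_6$. Let $h^2$ be the
sum of $\|\bJ_i\bE_{ij}+\bE_{ij}\bJ_j\|_F^2$ over the eight listed pairs
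$(i,j)$ other than $(1,2)$. Then
\begin{equation}\label{cost}
\|\bE^J\|_F^2=\|\bE\|_F^2-\tfrac14\|\bJ\bE+\bE\bJ\|_F^2
=\|\bE\|_F^2-\tfrac12\big(h^2+\beta^2\|\bJ_1\bB+\bB\bJ_2\|_F^2\big).
\end{equation}
Because $\bJ_1$ and $\bJ_2$ are orthogonal,
\begin{equation}\label{soft}
\|\bJ_1\bB+\bB\bJ_2\|_F^2=2\|\bB\|_F^2+2\tr(\bJ_1\bB\bJ_2\bB).
\end{equation}
For $\bZ=\diag(\bs)\otimes\bI_d$ with $\bs\in[-1,1]^n$, the corresponding
quantity is
\begin{equation}\label{edges}
2\|\bB\|_F^2+2\tr(\bZ\bB\bZ\bB)=4d\sum_{\text{edges }vw}(1+s_vs_w).
\end{equation}
The right side is affine in each $s_v$. Its minimum is therefore attained at
a sign vector, and it equals $8du^*$.

1) Take a minimizing sign vector $\bs$, and set
$\bJ_1=\bJ_2=\bJ_3=\bZ$ and $\bJ_4=\bJ_5=\bJ_6=-\bZ$. Then $h=0$, and
(\ref{cost}) equals $\|\bE\|_F^2-4\beta^2du^*\ge W$. Clearly $\tr\bJ=0$.
Also $\tr\bG\bJ=0$, since
$\omega_1+\omega_2+\omega_3=\omega_4+\omega_5+\omega_6=0$.

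2) The five identity blocks give
\[
\|\bJ_2-\bJ_1\|_F,\ \|\bJ_3-\bJ_1\|_F\le2h,\qquad
\|\bJ_5+\bJ_1\|_F,\ \|\bJ_6+\bJ_1\|_F\le h .
\]
The blocks $\bE_{25},\bE_{26},\bE_{35}$ then give
$\|\bJ_1\bGamma_r-\bGamma_r\bJ_1\|_F\le4h$ for $r=1,2,3$. By
Lemma~\ref{local}, both $\bJ_1$ and $\bJ_2$ lie within Frobenius distance
$O(h+\sqrt n)$ of a single matrix $\bZ$ of the above form. The matrices
$\bB\bJ_2\bB$ and $\bB\bZ\bB$ have Frobenius norm at most $d_0^2\sqrt{nd}$.
Comparing (\ref{soft}) with (\ref{edges}) by the Cauchy--Schwarz inequality,
we obtain an absolute constant $c'$ such that
\begin{align*}
h^2+\beta^2\|\bJ_1\bB+\bB\bJ_2\|_F^2
&\ge h^2+8\beta^2du^*-c'\beta^2(h+\sqrt n)\sqrt{nd}\\
&\ge8\beta^2du^*-\beta^2nd\Big(\frac{(c'\beta)^2}{4}+\frac{c'}{\sqrt d}\Big).
\end{align*}
The second line comes from minimizing over $h$. For small $\beta$ and large
$n$, the last parenthesis is at most $2\xi$. The right side is then at least
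$8\beta^2du+6\beta^2\xi nd=8\beta^2du+2\beta^2\xi L$. Substitute this in
(\ref{cost}).
\end{IEEEproof}

We can now assemble the instance. Fix a rational $\beta$ as in
Lemma~\ref{gadget}. Define $\bG$ and $\bC$ by (\ref{G}) and (\ref{C}); their
norms are bounded by an absolute constant. Let $\bR_{nn}=\bR$ and
$\bP_0=\bD$ be given by (\ref{inst}), and let $\bH$ and $\bR_{ww}$ be
identity matrices. Put
\[
t_0:=\tfrac12L\log(1+\theta)+\tfrac14\kappa\eps^2\delta^2W .
\]
Since $2g^*=\max_UF_U^*$, Lemmas~\ref{expand}, \ref{round},
and~\ref{gadget} give
\begin{align*}
u^*\le u&\quad\Longrightarrow\quad
g^*\ge t_0-\kappa\eps^2L\,c''(\delta^3+\eps),\\
u^*\ge u+\xi n&\quad\Longrightarrow\quad
g^*\le t_0-\kappa\eps^2L\big[\tfrac14\delta^2\beta^2\xi-c''(\delta^3+\eps)\big],
\end{align*}
where $c''$ depends only on $\rho$ and $\bar\theta$.

Choose a rational $\delta$, and then a rational $\eps$ in the range of
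Lemma~\ref{expand}, so small that
$c''(\delta^3+\eps)\le\delta^2\beta^2\xi/16$. We have
$\bR_{nn}=\rho\bI+O(\eps)$ and $\bP_0=\theta(1+\rho)\bI+O(\theta\eps)$.
After decreasing $\eps$ if necessary, both matrices are positive definite
and satisfy the conditions of the theorem. None of these choices depends on
the graph or on $\theta$.

The two bounds on $g^*$ are now at least $\kappa\eps^2\delta^2\beta^2\xi L/8$
apart. Since $\kappa/\theta$ is bounded below, this is at least
$2\gamma\theta L$ for some $\gamma>0$ that depends only on $\rho$, $\eta$,
and $\bar\theta$. Compute a rational $t$ that lies below the first bound by
at most $\gamma\theta L$. Then $g^*\ge t$ in the first case, and
$g^*\le t-\gamma\theta L$ in the second. All the matrices are rational and
have order at most $24n^2$, so the reduction takes polynomial time. The
theorem now follows from Lemma~\ref{maxcut}.

\section{Proof of Theorem~\ref{ratio}}\label{appB}

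Part 1 is the argument of \cite{NWF}. Let
$\phi(\bX):=\frac12\log\det(\bI+\bP_0\bX)$ for $\bX\succeq\bzero$. This
function is increasing, and for $\bY\succeq\bzero$ the increment
$\phi(\bX+\bY)-\phi(\bX)$ is nonincreasing in $\bX$. Let
$\bY_1,\ldots,\bY_m$ be the increments in (\ref{rec}) of an optimal policy,
and let $\bX_k$ be the sum of the first $k$ greedy increments. Then, for
$0\le k<m$,
\[
H_O-\phi(\bX_k)\le\sum_{i=1}^m\big(\phi(\bX_k+\bY_i)-\phi(\bX_k)\big)
\le m\big(\phi(\bX_{k+1})-\phi(\bX_k)\big).
\]
Iterating gives $H_O-H_G\le(1-1/m)^mH_O$.

For part 2, we use the noise levels to reproduce the triangular graphs known
from online matching \cite{KVV,GM}. Give coordinate $i\in\{1,\ldots,K\}$ the
\emph{class} $c(i):=\lceil i/m\rceil$. For $T>K$ and $\tau>1$, set
\[
\bR_{nn}=\diag\big(\tau^{-2c(i)}\big)_{i\le K},\quad
\bP_0=\diag\big(\tfrac Ti\tau^{-2c(i)}\big)_{i\le K},\quad
\bR_{ww}=\diag\big(\tau^{-2j-1}\big)_{j\le L}.
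\]
We fix $T$ and let $\tau\to\infty$. The rescaled signal
$\bR_{nn}^{-1/2}\bx$ has inverse covariance $\bQ_0=\diag(i/T)$. A compressor
$\bA$ adds to it the matrix
\[
\bZ(\hat\bA):=\bI-(\bI+\hat\bA^T\hat\bA)^{-1},\qquad
\hat\bA:=\bR_{ww}^{-1/2}\bA\bR_{nn}^{1/2}.
\]
The entries of $\hat\bA$ are $\hat A_{ji}=\tau^{j-c(i)+1/2}A_{ji}$.

Call a set $S$ of $L$ coordinates \emph{matchable} if its elements $i$ can
be assigned to distinct rows $j\ge c(i)$. The matchable sets are the bases
of a transversal matroid. Write $\bI_S$ for the diagonal projector onto $S$,
and $\bU[S]$ for the submatrix of $\bU$ with rows in $S$. Let $\Zc$ consist
of all $\bZ$ with $\bzero\preceq\bZ\preceq\bU\bU^T$, where $\bU$ has $L$
orthonormal columns and $\det\bU[S]=0$ for every $L$-set $S$ that is not
matchable. The set $\Zc$ is compact.

\begin{lem}\label{limit}
\begin{enumerate}
\item As $\tau\to\infty$, every limit point of $\bZ(\hat\bA)$, for feasible
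$\bA$ that may depend on $\tau$, lies in $\Zc$.
\item For each matchable $S$, some feasible $\bA$ has
$\bZ(\hat\bA)\to\bI_S$.
\item Let $\bQ=\diag(q_i)$ have distinct positive entries. Then
$\det(\bQ+\bZ)$ has a unique maximizer on $\Zc$. It is $\bI_S$, where $S$ is
the basis obtained by scanning the coordinates in increasing order of $q_i$
and keeping each one that preserves independence.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) The map $\hat\bA\mapsto\bZ(\hat\bA)$ is $1$-Lipschitz in the operator
norm. To see this, differentiate it and use
$\|\hat\bA(\bI+\hat\bA^T\hat\bA)^{-1}\|\le1/2$. The entries of $\hat\bA$
with $c(i)>j$ are $O(\tau^{-1/2})$, so we may set them to zero without
changing the limit points. Since matchable sets exist, an arbitrarily small
change in the other entries gives the matrix full row rank. Its $L\times L$
minors then vanish on all sets that are not matchable, and its image under
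$\bZ(\cdot)$ is at most the projector onto its row space. That image lies in
$\Zc$.

2) Take the zero-one matrix of an assignment of $S$ to the rows. The
corresponding entries of $\hat\bA$ are at least $\tau^{1/2}$.

3) For $\bZ\preceq\bU\bU^T$, the Cauchy--Binet formula gives
\[
\frac{\det(\bQ+\bZ)}{\det\bQ}\le\det\big(\bU^T(\bI+\bQ^{-1})\bU\big)
=\sum_{S'}(\det\bU[S'])^2\prod_{i\in S'}\Big(1+\frac1{q_i}\Big),
\]
with equality only if $\bZ=\bU\bU^T$. The coefficients $(\det\bU[S'])^2$ sum
to one and are supported on matchable sets. A matroid with the distinct
weights $\log(1+1/q_i)$ has a unique basis of maximum weight, namely the
stated $S$. So the maximum requires $(\det\bU[S])^2=1$, which means
$\bU\bU^T=\bI_S$.
\end{IEEEproof}

Define $\bQ_k:=\bQ_{k-1}+\bI_{S_k}$, where $S_k$ is the set that part 3 of
the lemma gives for $\bQ_{k-1}$. The $i$th diagonal entry of $\bQ_k$ has
fractional part $i/T$, so the entries remain distinct.

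We claim that, for any choice of greedy policies, the rescaled inverse
covariance after $k$ stages tends to $\bQ_k$. Suppose this holds for $k-1$.
The $k$th greedy increments are bounded, and each of their limit points
$\bZ$ lies in $\Zc$. Greedy does at least as well as the compressor for
$S_k$ in part 2 of the lemma. By continuity,
$\det(\bQ_{k-1}+\bZ)\ge\det(\bQ_{k-1}+\bI_{S_k})$. Hence $\bZ=\bI_{S_k}$,
which proves the claim.

Next we show that $S_1\cup\cdots\cup S_k=\{1,\ldots,\ell_k\}$. Assume this
for some $k<m$, and put $r:=\lfloor\ell_k/m\rfloor$. Note that
$\ell_k\le kL\le K-L$. The coordinates $i>\ell_k$ are exactly those whose
entries in $\bQ_k$ are below one. They are therefore scanned first, in
increasing order of $i$. All have class at least $r+1$, so at most $L-r$ of
them can be kept. The first $L-r$ of them are kept, because
$c(\ell_k+j)\le r+j$ for $j\ge1$. This gives the assertion for $k+1$.

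Thus $\bQ_m-\bQ_0$ has exactly $\ell_m$ nonzero diagonal entries, each
between $1$ and $m$. It follows that
\[
\lim_{\tau\to\infty}H_G=\frac12\log\frac{\det\bQ_m}{\det\bQ_0}
=\frac{\ell_m}{2}\log T+O(1),
\]
where $O(1)$ now depends only on $m$ and $L$. On the other hand, the $m$
matchable sets $\{k,m+k,\ldots,(L-1)m+k\}$, $k=1,\ldots,m$, cover all the
coordinates. Measuring them in turn shows that
\[
\liminf_{\tau\to\infty}H_O\ge\frac12\sum_{i=1}^K\log\Big(1+\frac Ti\Big)
=\frac{mL}{2}\log T+O(1).
\]
Taking $T$ large, and then $\tau$ large, proves part 2 of the theorem.

For part 3, the inequality $\ell_{k+1}\le(1-1/m)\ell_k+L+1$ gives
$\ell_m\le m(L+1)c_m$. If $m^{m-1}$ divides $L$, then $mL(1-(1-1/m)^k)$ is a
multiple of $m$ for every $k<m$. By induction, $\ell_k=mL(1-(1-1/m)^k)$ for
all $k\le m$. In particular, $\ell_m=mLc_m$.

\end{document}
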